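# Online Optimization with Feedback Delay and Few Evaluations of a Nonlinear Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization with $k$-round feedback delay and a nonlinear switching cost when computing time is limited. In every round, each of $P$ processors can evaluate the $L$-Lipschitz map in the switching cost $r$ times. Our main result is that, for $L>1$, $r\ge2$ and $q=Pr$, the optimal dimension-free randomized competitive ratio is

$$\Theta\left(\frac{L^{2D}}{1+k/q}\right),\qquad D=k\cdot\frac{r}{r-1}\cdot\frac{q}{q-1}.$$

Limited computation thus multiplies the delay, by one factor for sequential speed and another for total work. The exponent remains asymptotically optimal for scalar actions and multi-step memory when $q=o(k/\log^3k)$. In any fixed dimension, both factors disappear once $P/k\to\infty$. Finally, we solve the corresponding control problem, where the physical plant is worth one extra evaluation per round.

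## 1 Introduction

We consider the model of online optimization introduced by Pan, Shi, Lin and Wierman [1]. A learner picks actions $y_t$, pays a hitting cost centered at a target $v_t$, and pays a switching cost $\frac12\|y_t-\delta(y_{t-1},\dots,y_{t-p})\|^2$ for departing from nonlinear dynamics $\delta$. Each target is revealed $k$ rounds late. Pan et al. show that their algorithm, Iterative Regularized Online Balanced Descent (iROBD), has a competitive ratio exponential in $k$, and that exponential growth is unavoidable.

The inner loop of iROBD simulates the dynamics across the whole delay. It therefore evaluates $\delta$, in sequence, $k$ times in every round. In the motivating applications a round lasts milliseconds, while $\delta$ may be a neural network or a simulator. This raises a question: *are $k$ evaluations per round needed, and what is the best competitive ratio with two, or ten?*

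Two obstacles appear when evaluations are scarce. First, a simulation that starts from delayed data must catch up with a present that keeps moving. Second, simulations cannot be restarted in every round, so each one stays in use while it grows stale. A learner might try to avoid these losses by interpolating old evaluations, using derivatives, or speculating in parallel. We determine how much such methods can achieve.

### 1.1 Contributions

We give an algorithm, Staggered Rollouts, whose competitive ratio is governed by the effective delay $D$ (Theorem 1). For one-step memory we prove a lower bound for all randomized algorithms that matches it up to a constant, uniformly in $k$, $P$ and $r$ (Theorem 2). For example, one processor with two evaluations per round has optimal ratio $\Theta(L^{8k}/k)$, compared with $\Theta(L^{2k})$ under unlimited computation.

We then show that the tradeoff does not depend on high dimension. The same exponent is forced by scalar, nearly linear maps with any memory length (Theorem 4). Low dimension helps only when there are about $k$ processors or more (Theorem 5). Finally, we find the optimal ratio for nonlinear tracking control under the same budget (Theorem 9).

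The lower bounds reduce arbitrary query algorithms to a scheduling game. The scalar case needs a version of this reduction that tolerates a limited amount of successful speculation.

## 2 Model and Preliminaries

Actions lie in $\mathbb R^d$, and $y_t=v_t=0$ for $t\le0$. The hitting cost is $f_t(y)=h_t(y-v_t)$, where $h_t\ge0$ is $m$-strongly convex, $l$-smooth and minimized at $0$. Writing $y_{t-1:t-p}=(y_{t-1},\dots,y_{t-p})$, the total cost is

$$cost(ALG)=\sum_{t=1}^T f_t(y_t)+\tfrac12\|y_t-\delta(y_{t-1:t-p})\|^2 .$$

As in [1], we assume

$$\|\delta(x_{1:p})-\delta(x'_{1:p})\|\le\sum_{i=1}^pL_i\|x_i-x_i'\|.\tag{1}$$

We work in the regime where delay is expensive: $L_1>0$ and $\Lambda:=\sum_iL_i>1$. Let $\rho\in(1,\Lambda]$ solve $\sum_iL_i\rho^{-i}=1$. For $p=1$ we write $L=L_1=\rho$.

The new ingredient is a budget $(P,r)$ for evaluating $\delta$. Round $t$ proceeds as follows.

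1. The learner receives $h_t$ and $v_{t-k}$, where $k\ge1$.
2. It submits $r$ successive batches of at most $P$ queries. After each batch it receives the values of $\delta$ at the queried points.
3. It chooses $y_t$.

Thus it makes at most $q=Pr$ queries per round. Memory and all other computation are free. The learner knows the numerical parameters, but learns about $\delta$ only through queries and targets. In particular, its switching costs are not reported to it. Section 5 treats the case where a plant reveals them.

The adversary fixes $\delta$, $T$ and the hitting costs in advance. Let $CR_d(k,P,r)$ be the infimum, over randomized algorithms, of the worst-case ratio $\mathbb E[cost(ALG)]/cost(OPT)$. Constants in asymptotic notation depend only on $m,l,L_1,\dots,L_p$. For $r\ge2$, define

$$\kappa=\frac{kr}{r-1},\qquad D=\frac{\kappa q}{q-1}.$$

Then $k<\kappa\le2k$, $D\le4k$ and $D-\kappa=D/q$.

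**Example 1 (Tracking with a learned model).** A drone follows speed commands that arrive $k$ control periods late. Its dynamics are represented by a Lipschitz neural network, and its processor completes three forward passes per period. Then $P=1$, $r=3$ and $D=9k/4$.

### 2.1 Related Work

Competitive algorithms for squared switching costs were developed in [2] and extended to linear memory in [3]. Pan et al. [1] added nonlinear memory and multi-step delay, with a guarantee for iROBD that grows as $(l+2p^2\max_iL_i^2)^k$. Yu et al. [4] obtained exponential dependence on delay in linear control. Senapati and Vaze [5] restrict access to the hitting costs. In all of these works the dynamics can be evaluated freely.

The expense of compensating for delay by simulation is well recognized in control. Shi, O'Connell and Chung [6] analyze a numerical predictor whose running time lengthens the horizon it must predict. This is the effect behind our factor $r/(r-1)$. Bhan et al. [7] replace the predictor by a neural operator trained offline. These papers prove stability for particular schemes. We are not aware of an earlier lower bound on the competitive ratio in terms of evaluations of $\delta$.

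Our scheduling game measures staleness as in the age-of-information literature [8]. The parallel evaluation of a single trajectory is studied in [9, 10, 11], and Theorem 5 uses Nievergelt's idea [9] of tabulating each time step over possible inputs. Hiding random directions that can only be discovered in order is a standard method for oracle lower bounds [12, 13]. Here many such chains are born at different times and compete for one real-time budget.

## 3 A Competitive Algorithm

For $s\ge0$, the *rollout from $s$* is the sequence

$$x^s_i=v_i\quad(i\le s),\qquad x^s_i=\delta(x^s_{i-1:i-p})\quad(i>s).$$

We set $x^s=x^0$ for $s<0$. Each new entry costs one query. The optimistic step of iROBD is solved by the point of zero switching cost, so that algorithm also computes a rollout in every round, starting from its own filtered history.

Our algorithm starts a rollout every $\Delta$ rounds and adopts it once it has caught up with the present.

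**Algorithm 1: Staggered Rollouts** ($r\ge2$)

1. Set $a=\lceil\kappa\rceil-1$ and $\Delta=\lceil a/(q-1)\rceil$.
2. Draw $\phi$ uniformly from $\{1,\dots,\Delta\}$, and put $s_j=\phi+(j-1)\Delta$ for $j\ge1$.
3. In round $1$, processor $0$ starts $x^0$. In round $s_j+k$, processor $j\bmod P$ stores its previous rollout and starts $x^{s_j}$.
4. In every round, each active processor extends its rollout by $r$ entries.
5. Play $y_t=x_t^{s_j}$ for the largest $s_j\le t-a$, or $y_t=x^0_t$ if there is none.

A rollout keeps running after it catches up. Its stored entries supply the actions while later rollouts are being computed.

### 3.1 Main Result: Computation Multiplies the Delay

**Theorem 1.** *For all $d,p,k,P\ge1$ and $r\ge2$, Staggered Rollouts has competitive ratio*

$$O\left(\frac{\rho^{2D}}{1+k/q}\right).$$

*With any fixed $\phi$ it is deterministic and has ratio $O(\rho^{2D})$.*

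Since $\rho\le p\max_iL_i$, a sufficiently large constant $r$, independent of $k$, already gives a smaller exponential rate than the guarantee for iROBD. Our main result is that the bound cannot be improved.

**Theorem 2.** *Let $p=1$. There is a constant $C$ such that, for all $k,P\ge1$, $r\ge2$ and $d\ge Ck^3\log(kq)$,*

$$CR_d(k,P,r)=\Theta\left(\frac{L^{2D}}{1+k/q}\right).$$

*If $r=1$ and $k\ge2$, then $\sup_dCR_d(k,P,1)=\infty$ for every $P$.*

The ratio factors as

$$L^{2k}\cdot L^{2k/(r-1)}\cdot\frac{L^{2D/q}}{1+k/q}.$$

The three terms are the prices of missing information, of catching up, and of infrequent restarts. The last is always $\Omega(1)$ and at most $L^{8k/r}$. This tells us when the long inner loop of iROBD is necessary.

**Corollary 3.** *Let $p=1$ and $k\to\infty$. For any number of processors, the optimal dimension-free ratio is $O(L^{2k})$ if and only if $r=\Omega(k)$. It is at most $k^{O(1)}L^{2k}$ if and only if $r=\Omega(k/\log k)$.*

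### 3.2 Tightness: Fixed Dimension

One might expect a map on the real line to be easy to tabulate. The next result shows that this does not change the exponent unless the budget is nearly linear in $k$.

**Theorem 4.** *For all $d,p\ge1$, $r\ge2$ and $q\le k$,*

$$CR_d(k,P,r)\ge\rho^{\,2D-O(k^{2/3}q^{1/3}\log k)}.$$

*This holds even if $\delta$ is a known affine map plus an unknown map with Lipschitz constant at most $L_1/k$.*

Some restriction on the budget is necessary.

**Theorem 5.** *Let $0<\eta\le1$ and $P\ge k(25\rho/\eta)^{dp}$. A deterministic algorithm with one batch per round has competitive ratio $O\big((1+\eta)^{2k}\rho^{2k}\big)$. Conversely, $CR_d(k,P,r)=\Omega(\rho^{2k})$ for every budget.*

For fixed $d$, $p$ and $r\ge2$, Theorems 1, 4 and 5 therefore locate a transition at about $k$ processors:

$$\frac{\log_\rho CR_d(k,P,r)}{2k}=
\begin{cases}\dfrac r{r-1}\cdot\dfrac q{q-1}+o(1)&\text{if }P=o(k/\log^3k),\\[3mm] 1+o(1)&\text{if }P/k\to\infty.\end{cases}$$

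**Remark 1.** The lower bounds also hold if each query returns all derivatives of $\delta$ that exist at the queried point. On the events used in the proofs, the true map and its censored version agree on a neighborhood of every query.

## 4 Proofs

We first prove the upper bound, and then the two lower bounds through a common scheduling lemma. The proof of Theorem 5 is in Appendix A.

### 4.1 Proof of Theorem 1

Let $w_t=v_t-\delta(v_{t-1:t-p})$ for $t\ge1$, and $w_t=0$ otherwise. Put $W=\sum_{t=1}^T\|w_t\|^2$ and $\mathcal E=\sum_{t=1}^T\|y_t-v_t\|^2$. The following lemma reduces the analysis to tracking error.

**Lemma 6.** *We have $W=O(cost(OPT))$ and $cost(ALG)=O(cost(OPT)+\mathcal E)$. Moreover, for all $s,i$ and $n\ge0$,*

$$\|x_i^s-x_i^{s-1}\|\le\rho^{i-s}\|w_s\|,\qquad \sum_{t=1}^T\|x_t^{t-n}-v_t\|^2\le\frac{\rho^{2n}W}{(\rho-1)^2}.\tag{2}$$

*Proof.* For any action sequence, (1) gives

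$$\|y_t-\delta(y_{t-1:t-p})-w_t\|\le\|y_t-v_t\|+\sum_iL_i\|y_{t-i}-v_{t-i}\|.$$

If its total switching cost is $S$, the triangle inequality in $\ell_2$ yields

$$|\sqrt{2S}-\sqrt W|\le(1+\Lambda)\sqrt{\mathcal E}.$$

The optimal sequence has $S\le cost(OPT)$ and $\mathcal E\le2\,cost(OPT)/m$, which bounds $W$. For the learner, the same inequality gives $S=O(W+\mathcal E)$. Its hitting cost is at most $\sum_th_t(0)+l\mathcal E/2\le cost(OPT)+l\mathcal E/2$.

The rollouts $x^s$ and $x^{s-1}$ agree before index $s$ and differ by $w_s$ at index $s$. Induction using (1) and $\sum_iL_i\rho^{-i}=1$ proves the first part of (2). Since $v_t=x_t^t$, telescoping gives $\|x_t^{t-n}-v_t\|\le\sum_{i=0}^{n-1}\rho^i\|w_{t-i}\|$. The triangle inequality in $\ell_2$ gives the second part. ∎

*Proof of Theorem 1.* We first check that each action is ready in time. Note that $k\le a\le2k-1$. The rollout from $s_j$ is used in rounds $s_j+n$ with $a\le n<a+\Delta$. By the end of such a round it has $\min\{r(n-k+1),q\Delta\}$ new entries. Since $n+1\ge\kappa$,

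$$r(n-k+1)=n+1+(r-1)(n+1)-rk\ge n+1.\tag{3}$$

Also $q\Delta\ge a+\Delta>n$. The rollout $x^0$ is used in rounds $t<\phi+a$. By then it has at least $\min\{rt,r(\phi+k-1)\}\ge t$ entries.

We have $y_t=x_t^{t-n_t}$, where $n_t\in\{a,\dots,a+\Delta-1\}$ is determined by $t-n_t\equiv\phi\pmod\Delta$. Each $n_t$ is uniform on this set, and $a+\Delta-1<aq/(q-1)<D$. By (2),

$$\mathbb E[\mathcal E]\le\frac1\Delta\sum_{n=a}^{a+\Delta-1}\frac{\rho^{2n}W}{(\rho-1)^2}=O\left(\frac{\rho^{2D}W}{\Delta}\right).\tag{4}$$

Since $\Delta\ge\max\{1,k/q\}$, Lemma 6 gives the claim. For fixed $\phi$, the same sum without the factor $1/\Delta$ bounds $\mathcal E$. ∎

### 4.2 Proof of Theorem 2

**The scheduling game.** There are slots $i=0,1,\dots,T$, each with a level $\theta(i)$ that is initially $0$. Informally, $\theta(i)$ is the latest target that has been propagated to time $i$. A *copy at $i$* carries the value $\theta(i)$ and sets $\theta(i+1)\leftarrow\max\{\theta(i+1),\theta(i)\}$.

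Round $t$ begins by setting $\theta(t-k)=t-k$ if $t>k$. The player then makes $r$ batches of copies, with at most $q$ copies in total. Copies within a batch use the levels from before that batch. We also allow $F$ *free copies* over the whole game, made at any moments.

The *age* of round $t$ is $n_t=t-\theta(t)\ge1$, measured at the end of the round. Let $N_0$ be the number of rounds with $n_t=t$.

**Lemma 7.** *Suppose $r\ge2$ and $N_0<T$, and let $\beta=(N_0+F)/T$. There is a set of $M\ge1$ rounds whose mean age $A$ satisfies*

$$A\ge(1-\beta)D-2F-6,\qquad T-N_0\le M(A-\kappa+F+3).$$

*If instead $r=1$, $k\ge2$ and $F=0$, then $n_t=t$ for all $t$.*

*Proof.* Suppose $t-n_t=s\ge1$. The value $s$ was created in slot $s$ in round $s+k$. It reached slot $t$ through a chain of $n_t$ copies, each carrying exactly $s$, no two in the same batch. Hence

$$n_t\le r(n_t-k+1)+F.$$

This is impossible when $r=1$, $k\ge2$ and $F=0$. For $r\ge2$ it gives $n_t\ge\kappa-2-F$.

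Let $M$ be the number of distinct positive values of $t-n_t$. For each such value $s$, let $N_s$ be the number of rounds in which it occurs and $A_s$ their largest age. These rounds have distinct ages, so $A_s\ge\kappa-3-F+N_s$. The mean $A$ of the $A_s$ therefore satisfies

$$A\ge\kappa-3-F+\frac{T-N_0}{M},\tag{5}$$

which is the second claim.

Chains carrying different values share no copy. Thus $MA\le qT+F\le q(T+F)$, and

$$\frac{T-N_0}{M}\ge\frac Aq\cdot\frac{T-N_0}{T+F}\ge\frac{(1-\beta)A}{q}.$$

Substituting in (5) gives

$$A\ge\frac{q(\kappa-3-F)}{q-1+\beta}\ge(1-\beta)D-2(F+3).\qquad∎$$

We next construct costs that force every learner to play this game.

**The instance.** Let $\lambda=L^{1-1/(2k)}$ and $\gamma=L^{-1/(4k)}$. Then $\lambda\ge\sqrt L$, $1<\lambda/\gamma<L$ and $1-\gamma^2=\Omega(1/k)$.

A point $(\tau,x_1,\dots,x_T)$ consists of a scalar clock and $T$ blocks in $\mathbb R^{d_0}$. For $1\le j\le i\le T$, draw independent unit vectors $e_{i,j}$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Take $h_t=\frac m2\|\cdot\|^2$ and

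$$v_i=(iR,\ \lambda^{i-1}e_{i,1},\ \dots,\ \lambda^0e_{i,i},\ 0,\dots,0),$$

where $R$ is a large number. For $1\le i<T$, define $\Phi_i$ blockwise by

$$\Phi_i(x)_j=\lambda^{i+1-j}\left(1-\frac{\|\lambda^{j-i}x_j-e_{i,j}\|}{\gamma}\right)_+e_{i+1,j}\quad(j\le i),$$

with the other blocks zero. Finally, set

$$\delta(\tau,x)=\Big(\tau+R,\ \sum_{i=1}^{T-1}\big(1-3|\tau/R-i|\big)_+\Phi_i(x)\Big).$$

Each $\Phi_i$ is $(\lambda/\gamma)$-Lipschitz and has norm at most $\sqrt T\lambda^T$. The clock factors have disjoint supports. So $\delta$ has Lipschitz constant at most $\lambda/\gamma+3\sqrt T\lambda^T/R$, which is below $L$ for large $R$.

The vector $v_i-\delta(v_{i-1})$ equals $e_{i,i}$ in block $i$ and vanishes elsewhere. Following the targets therefore shows that $cost(OPT)\le T/2$.

**The censored run.** Fix the learner's random bits. We run it against a modified oracle while playing the scheduling game with $F=0$.

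A query has *slot* $i\in\{1,\dots,T-1\}$ if $|\tau/R-i|\le1/3$. It then counts as a copy at $i$, and its answer is $\delta(\tau,x)$ with all blocks $j>\theta(i)$ set to zero. Here levels are read before the batch. A query with no slot receives its true answer, $(\tau+R,0)$.

Call $e_{i,j}$ *released* once $j\le\theta(i)$. Every target and answer depends only on vectors released by the time it is delivered. Which vectors are released next is determined by those already released. By induction, conditional on the released vectors, the others remain independent and uniform.

A query with slot $i$ is a *hit* if $\|\lambda^{j-i}x_j-e_{i,j}\|\le\gamma$ for some unreleased $e_{i,j}$. Define a hit for the action $y_t$ in the same way, with $i=t$. For a fixed $z$ and a unit vector $e$, the inequality $\|z-e\|\le\gamma$ implies $z\ne0$ and

$$\Big\langle\frac z{\|z\|},e\Big\rangle\ge\frac{\|z\|^2+1-\gamma^2}{2\|z\|}\ge\sqrt{1-\gamma^2}.$$

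By Hoeffding's inequality and a union bound, the probability of any hit is at most $(q+1)T^2\exp(-d_0(1-\gamma^2)/2)$. Some $d_0=O(k\log(2qT))$ makes this at most $1/2$.

If there is no hit, all censored answers are correct, so the censored run is the true run. Block $t-n_t+1$ then shows that

$$\|y_t-v_t\|\ge\gamma\lambda^{n_t-1}\quad\text{for all }t.\tag{6}$$

**The ratio.** Let $r\ge2$ and $T=10k^2$. We claim that every play with $F=0$ satisfies

$$\sum_t\lambda^{2n_t}=\Omega\left(\frac{T\lambda^{2D}}{1+k/q}\right).\tag{7}$$

If $N_0>5k$, some round has age greater than $5k\ge D+k$. Then (7) follows from $\lambda^{2k}=\Omega(T)$.

Otherwise $\beta\le1/(2k)$, and Lemma 7 gives $A=D-8+z$ with $z\ge0$. Since $A-\kappa+3\le D/q+z\le(4+z)(1+k/q)$, convexity and the second part of the lemma give

$$\sum_t\lambda^{2n_t}\ge M\lambda^{2A}\ge\frac{T\lambda^{2D-16}}{2(1+k/q)}\cdot\frac{\lambda^{2z}}{4+z}.$$

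The last factor is $\Omega(1)$, which proves (7).

Now $\lambda^{2D}\ge L^{2D-4}$. By (6) and (7), the expected hitting cost is $\Omega(TL^{2D}/(1+k/q))$. This holds for every choice of the learner's random bits, so some fixed instance has at least this expected cost. Dividing by $T/2$ proves the lower bound in dimension $1+Td_0=O(k^3\log(kq))$. Unused coordinates extend it to larger dimensions, and Theorem 1 matches it.

If $r=1$ and $k\ge2$, then $n_T=T$. So (6) gives a ratio $\Omega(\lambda^{2T}/T)$ for every $T$, in a dimension depending on $T$. ∎

### 4.3 Proof of Theorem 4

On the line we use well-separated scales in place of orthogonal blocks. This creates a difficulty. A Lipschitz bump must be wide relative to its height, so the learner can find the bump at one scale using only the coarser scales. It can therefore make useful queries out of order. We will charge these queries to free copies.

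It suffices to take $d=1$ and $k$ large. Set

$$H=\lceil k^{2/3}q^{1/3}\rceil,\quad T=\lceil5k^{4/3}q^{-1/3}\rceil\ge5k,\quad\lambda=(1-1/k)\rho\ge\sqrt\rho,\quad\alpha_i=(1-1/k)^iL_i.$$

Let $G_n=0$ for $n<0$, $G_0=1$, and $G_n=\sum_i\alpha_iG_{n-i}$ for $n\ge1$. With $\omega=(L_1/\rho)^p$,

$$\omega\lambda^n\le G_n\le\lambda^n\quad(n\ge0).\tag{8}$$

Indeed, $G_n\lambda^{-n}$ obeys a recursion with weights $L_i\rho^{-i}$, which sum to one. Its first $p$ terms lie in $[\omega,1]$, and every later term is a weighted average of the preceding $p$.

**The instance.** Let $\mathcal B=\{g,2g,\dots\}$, where the integer $g$ is chosen below. For $b\in\mathcal B$ and $b\le t\le T$, draw independent uniform variables $\xi_{t,b}\in[0,1]$. With $b,b'$ ranging over $\mathcal B$ and empty sums equal to zero, define

$$z_{t,0}=R\sum_{i=1}^tG_{t-i},\qquad z_{t,b}=\sum_{i=b}^tG_{t-i}\lambda^{i-b}\xi_{i,b},$$

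$$v_t=z_{t,0}+\sum_bz_{t,b},\qquad c_{t,b}=z_{t,0}+\sum_{b'<b}z_{t,b'}.$$

Let $K=\max\{T^2,kT\rho/L_1\}$. By (8), $0\le z_{t,b}\le T\lambda^{t-b}$, so

$$|v_t-c_{t,b}|\le K\lambda^{t-b}.\tag{9}$$

Take $h_t(y)=my^2/2$ and $\chi(z)=\min\{1,(2-|z|)_+\}$, and set

$$\delta(x_{1:p})=R+\sum_i\alpha_ix_i+\sum_{t<T}\sum_{b\le t}\lambda^{t+1-b}\xi_{t+1,b}\,\chi\Big(\frac{x_1-c_{t,b}}{K\lambda^{t-b}}\Big).\tag{10}$$

Let $I_t$ be the closed interval of radius $3K\lambda^T$ around $z_{t,0}$. It is deterministic, and it contains $v_t$ and the supports of all terms with index $t$. Choose $R$ large enough that $I_0,\dots,I_T$ are disjoint. The double sum in (10) then has Lipschitz constant at most $T\lambda/K\le L_1/k$, so (1) holds.

By (9), every bump with index $t$ equals one at $v_t$. The definition of $G$ gives

$$v_{t+1}=R+\sum_i\alpha_iv_{t+1-i}+\sum_{b\le t+1}\lambda^{t+1-b}\xi_{t+1,b}.$$

Hence $w_t=\xi_{t,t}$ for $t\in\mathcal B$, and $w_t=0$ otherwise. In particular $cost(OPT)\le T/2$.

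**The censored run.** Fix the learner's random bits. Say that slot $t$ is *$b$-resolved* if all $\xi_{i,b'}$ with $i\le t$ and $b'\le b$ have been released. Variables are released in two ways.

- Observing $v_t$ releases all $\xi_{t,b}$.
- A query with $x_1\in I_t$, $t<T$, has slot $t$. Its answer keeps the affine part of (10), and those terms $(t,b)$ for which slot $t$ was $(b-g)$-resolved before the batch. The coefficients $\xi_{t+1,b}$ of these terms are released.

Other queries receive the affine part. As before, the learner's view depends only on released variables, and the others remain independent and uniform.

Suppose $b\le t$ and slot $t$ is not $(b-g)$-resolved. By (8), $c_{t,b}$ contains an unreleased variable with coefficient at least $\omega\lambda^{t-b+g}$. A point chosen by the learner is then within $2K\lambda^{t-b}$ of $c_{t,b}$ with conditional probability at most $4K/(\omega\lambda^g)$. Call this a *hit* if the point is $y_t$ or the first argument of a query with slot $t$.

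There are at most $(q+1)T^2$ such tests. So some $g=O(\log k)$ makes the probability of any hit at most $1/2$. Without hits, the censored run is the true run, and (9) gives

$$|y_t-v_t|\ge\lambda^{t-b}\quad\text{if }b\le t\text{ and slot }t\text{ is not }(b-g)\text{-resolved after round }t.\tag{11}$$

**Lemma 8.** *Split $\mathcal B$ into $H$ arithmetic progressions of difference $Hg$. For every censored run, there are one such progression $\mathcal B'$ and a play of the scheduling game with $F\le qT/H$ that have the following property. After every round, if $b\in\mathcal B'$, $b\le t$ and slot $t$ is $b$-resolved, then $\theta(t)\ge b$.*

*Proof.* Call $(t,b)$ *exceptional* if some query with slot $t$ is made while that slot is $(b-g)$-resolved but not $b$-resolved. Being resolved is monotone in $b$, so each query creates at most one exceptional pair. Choose $\mathcal B'$ so that at most $qT/H$ exceptional pairs have $b\in\mathcal B'$.

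Count each query with slot $i$ as a copy at $i$. We restore the stated property after every observation and every batch. For each $b\in\mathcal B'$, consider in increasing order the slots $t\ge b$ that have just become $b$-resolved.

If $v_t$ has been observed, then $\theta(t)=t\ge b$. Otherwise $t>b$, because only the observation of $v_b$ releases $\xi_{b,b}$. Moreover, $\xi_{t,b}$ was released by a query with slot $t-1$. There are two cases.

- Slot $t-1$ was $b$-resolved before that query's batch. The corresponding copy then already made $\theta(t)\ge b$.
- Otherwise $(t-1,b)$ is exceptional. Slot $t-1$ is $b$-resolved now and has already been dealt with, so $\theta(t-1)\ge b$. Make a free copy at $t-1$.

Each exceptional pair is used at most once. ∎

To finish, apply Lemma 7 to this play. If $N_0>4k$, some age exceeds $D$. Otherwise some round $t$ has

$$n_t\ge D-\frac{4k(4k+F)}T-2F-6=D-O(H).$$

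Let $b'$ be the least element of $\mathcal B'$ greater than $t-n_t$, and let $b=b'+g$. Then

$$t-b\ge n_t-(H+1)g\ge D-O(H\log k).$$

We may assume the right side is positive, since otherwise the theorem follows from $CR_d\ge1$. By Lemma 8, slot $t$ is not $b'$-resolved after round $t$. So (11) shows that, with probability at least $1/2$, the learner pays at least $\frac m2\lambda^{2D-O(H\log k)}$.

Finally, $\lambda^{2D}\ge(1-1/k)^{8k}\rho^{2D}=\Omega(\rho^{2D})$. Averaging over the learner's random bits and dividing by $T/2$ completes the proof. ∎

## 5 Connection to Online Control

Consider the tracking problem

$$\min\ \sum_{t=1}^Tf_t(y_t)+\tfrac12\|u_t\|^2\qquad\text{subject to}\qquad y_t=\delta(y_{t-1})+u_t,\quad y_0=0,$$

where $\delta$ is $L$-Lipschitz and $L>1$. This is the nonlinear control problem of [1, Section 5.2]. In round $t$ the controller observes $y_{t-1}$, $h_t$ and $v_{t-k}$, spends its budget $(P,r)$, and chooses $u_t$.

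With unlimited computation, this problem is equivalent to online optimization. Under a budget the two differ, because the plant evaluates $\delta$ as it moves.

**Theorem 9.** *For $r\ge2$, the optimal dimension-free randomized competitive ratio of this control problem is*

$$\Theta\left(\frac{L^{2D'}}{1+k/q}\right),\qquad D'=k\cdot\frac r{r-1}\cdot\frac{q+1}q.$$

*Proof.* A learner can simulate a controller by adding the query $y_{t-1}$ to its first batch and playing $\delta(y_{t-1})+u_t$. It uses $r$ batches and at most $q+1$ queries per round. The lower bound in Section 4.2 depends only on these two counts, so it applies with $q+1$ in place of $q$.

For the upper bound, use the schedule of Algorithm 1 with $\Delta=\lceil(a-k+1)/P\rceil$. The processor assigned to $s_j$ is available in rounds $s_j+k,\dots,s_j+a$. By (3), these rounds give it at least $a+1$ evaluations. With $t=s_j+a$, use the first $a$ to compute $x_t^{s_j}$ and the last to compute $\delta(y_{t-1})$. Then apply $u_t=x_t^{s_j}-\delta(y_{t-1})$.

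In all other rounds apply $u_t=0$, so that the plant itself continues the current rollout. Again $y_t=x_t^{t-n_t}$, with $n_t$ uniform on $\{a,\dots,a+\Delta-1\}$. Since $(\kappa-k)/P=\kappa/q$, we have $\Delta\ge\max\{1,k/q\}$ and

$$a+\Delta-1\le a+(a-k)/P<D'.$$

The calculation (4) and Lemma 6 complete the proof. ∎

For example, one processor with two evaluations per round has effective delay $3k$ in control and $4k$ in online optimization.

## 6 Concluding Remarks

We have determined how a per-round limit on model evaluations changes the price of feedback delay. Sequential speed and total work each multiply the delay by an explicit factor, and a periodic schedule with a random offset is optimal up to a constant.

Our constant-factor characterization is for one-step memory and randomized algorithms. For longer memory we have determined only the exponent, in the ranges given in Section 3.2. For deterministic algorithms a gap of $1+k/q$ remains. The lower bounds also treat $\delta$ as a black box, and it would be useful to know which structural assumptions on the dynamics allow better tradeoffs.

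## Appendix A: Proof of Theorem 5

Let $\mu=(1+\eta)\rho$ and $\zeta=\eta/(6\mu)$. Then $\sum_jL_j\mu^{-j}\le1/(1+\eta)$.

At the end of round $s+k$, the algorithm holds a number $\varepsilon_s$ and an approximate rollout $\hat x^s$ satisfying

$$\|\hat x_i^s-x_i^s\|\le\varepsilon_s\mu^{i-s}\qquad(s<i\le s+k).\tag{12}$$

It plays $\hat x^s_{s+k}$. During the first $k$ rounds it computes and plays $x^0$ exactly, with one query per round, so $\varepsilon_0=0$.

In round $s+k$ with $s\ge1$, it sets

$$R_s=\|v_s-\hat x_s^{s-1}\|+2\mu\varepsilon_{s-1},\qquad\varepsilon_s=\frac{R_s}{6\mu}.$$

Since $w_s=v_s-x_s^{s-1}$, (12) for $s-1$ gives

$$\|w_s\|+\mu\varepsilon_{s-1}\le R_s\le\|w_s\|+3\mu\varepsilon_{s-1}.\tag{13}$$

By (2), (12) and (13), for $s<i<s+k$ the point $x_i^s$ lies in the ball $B_i$ of radius $R_s\mu^{i-s}$ around $\hat x_i^{s-1}$.

Choose a net $\mathcal N_i$ of $B_i$ with covering radius $\zeta R_s\mu^{i-s}$. By the volume bound, it needs at most $(1+2/\zeta)^d\le(25\rho/\eta)^d$ points. For $i\le s$, put $\mathcal N_i=\{v_i\}$ and $\bar x_i=v_i$. In one batch, query $\mathcal N_{i-1}\times\dots\times\mathcal N_{i-p}$ for all $s<i\le s+k$. This takes at most $P$ queries.

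Now compute $\hat x_i^s=\delta(\bar x_{i-1:i-p})$ by table lookup, in increasing order of $i$. For $s<i<s+k$, the point $\bar x_i$ is obtained by projecting $\hat x_i^s$ onto $B_i$ and rounding to $\mathcal N_i$. Projection does not increase the distance to $x_i^s$. So if (12) holds at such an index $i$, then

$$\|\bar x_i-x_i^s\|\le(\varepsilon_s+\zeta R_s)\mu^{i-s}=(1+\eta)\varepsilon_s\mu^{i-s}.$$

Together with (1) and $\sum_jL_j\mu^{-j}\le1/(1+\eta)$, this proves (12) by induction on $i$.

By (13), $\varepsilon_s\le\|w_s\|/6+\varepsilon_{s-1}/2$, so $\sum_s\varepsilon_s^2\le W/9$. Combining (12) with (2) for $n=k$ gives $\mathcal E=O(\mu^{2k}W)$. Lemma 6 proves the upper bound.

For the converse we adapt the instance of [1, Theorem 4]. Take $d=1$, $T=k$, $h_t(y)=my^2/2$ and $\delta(x_{1:p})=\sum_iL_ix_i$. Let $v_1$ be a uniform random sign, and let $v_t=\delta(v_{t-1:t-p})$ afterwards. Then $cost(OPT)\le1/2$, and the argument for (8) gives $|v_k|\ge\omega\rho^{k-1}$. The learner never observes the sign, so its expected hitting cost in round $k$ is at least $\frac m2\omega^2\rho^{2k-2}$. ∎
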